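# The price of order invariance in online logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The AIOLI algorithm of Jézéquel, Gaillard and Rudi has logarithmic regret for online logistic regression and stores $O(d^2)$ numbers, like the Azoury–Warmuth–Vovk forecaster for least squares. Unlike that forecaster, it depends on the order of the past examples. We show that this cannot be repaired. When the horizon $n$ is polynomial in $d$, the best regret of an order-invariant forecaster with $S$ bits, $d^2\le S\le nd$, is $nd^2/S$ up to logarithmic factors, even on well-specified i.i.d. data.

More generally, we determine the memory that order-invariant forecasters need for polylogarithmic regret with an analytic link. It is $d\min(n,d^r)$ up to logarithmic factors. For arbitrary sequences, $r$ is the degree of the link as a polynomial. For well-specified data, it is its degree as a rational function.

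## 1 Introduction

In online regression with binary outputs, a learner receives an input $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then observes $y_t\in\{0,1\}$. Its regret against a parameter $\theta$ is
$$R_n(\theta)=\sum_{t=1}^n\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(\theta^\top x_t,y_t).$$
We consider losses $\ell(z,y)=\psi(z)-yz$, where $\sigma=\psi'$ is called the link. An affine link gives the square loss, and $\sigma(z)=1/(1+e^{-z})$ gives the logistic loss.

For the square loss, the forecaster of Vovk [19] and Azoury and Warmuth [2] has logarithmic regret and stores only $\sum x_tx_t^\top$ and $\sum y_tx_t$. These sums do not depend on the order of the examples. They can therefore be computed on separate machines and merged, and an example can be removed exactly.

For the logistic loss, with $\|\theta\|\le B$ and $\|x_t\|\le R$, known algorithms keep only part of these properties. Exponential weights has regret $O(d\log(BRn))$ [9] and is order-invariant, but its implementations, including the recent one of [7], store the data. AIOLI [12] has regret $O(d(1+BR)\log(BRn))$ and stores one matrix and one vector. However, it expands each loss around its own current prediction, so its statistics depend on the order. The same holds for Online Newton Step [10] and for the multiclass method of [1]. Could other statistics give the guarantees of AIOLI without this dependence?

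Huggins et al. [11] obtain order-invariant statistics from polynomial approximations of the loss, but their size grows like $d$ to the power of the degree. Existing lower bounds do not settle the question:

- Those of [6, 15] concern the approximation of the logistic objective on worst-case data. They apply equally to order-dependent algorithms, and do not constrain regret.
- Those of [13, 16] concern exact continuous summaries and preconditioned gradient learners, respectively.
- The closest in method is that of Dagan and Feldman [5]. They use moment matching against non-interactive protocols, which privatize or compress each example separately.

Symmetric streaming computation in general was studied in [8].

**Contributions.** We answer the question negatively, for all randomized and improper forecasters. With the memory of AIOLI, an order-invariant forecaster has almost linear regret. To match the regret of AIOLI, it needs essentially as many bits as the whole sample.

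This is one case of a classification of links, with matching upper and lower bounds (Table 1). The authors of [12] ask which losses benefit from adaptive approximations. As regards memory, the table gives an answer: on arbitrary sequences, quadratic-size order-invariant statistics exist only for the square loss.

| Link | Well-specified data | Arbitrary sequences |
|---|---|---|
| affine | $d^2$ | $d^2$ |
| polynomial of degree $r$ | $d\min(n,d^r)$ | $d\min(n,d^r)$ |
| rational of degree $r$, not polynomial | $d\min(n,d^r)$ | $dn$ |
| not rational (logistic, probit) | $dn$ | $dn$ |

*Table 1: Bits needed by an order-invariant forecaster for regret $d\,\mathrm{polylog}(d)$, up to logarithmic factors, when $n=d^a$ with $a>1$. Without order invariance, $O(d^2)$ numbers suffice in every case [10].*

**Setting and notation.** The link is continuous and nondecreasing on $\mathbb R$, real-analytic on $[-1,1]$, and such that $\ell$ is bounded below. We assume that for some $\alpha\in(0,1/2]$,
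$$\alpha\le\sigma\le1-\alpha\quad\text{and}\quad\alpha\le\sigma'\le1/\alpha\qquad\text{on }[-1,1].$$
Let $r_{\rm pol}$ be the degree of $\sigma$ as a polynomial on $[-1,1]$. Let $r_{\rm rat}$ be the least $r$ such that $\sigma$ is a ratio of two polynomials of degree at most $r$ on this interval. Each is infinite when there is no such representation.

A forecaster with $S$ bits has a state $W_t\in\{0,1\}^S$ and free access to a random seed $\omega$. The state $W_t$ is any measurable function of $(t,W_{t-1},x_t,y_t,\omega)$. The prediction is $\hat y_t=\hat f_t(x_t)$, where $\hat f_t(x)$ is any measurable function of $(t,W_{t-1},x,\omega)$.

The forecaster is *order-invariant* if, for all $t$ and $x$, permuting any given past examples leaves the law of $\hat f_t(x)$ unchanged. The state itself may depend on the order. This covers sums of features, random linear sketches and reservoir sampling.

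A pair $(\mathcal X,\Theta)$ is *admissible* if $\mathcal X$ lies in the Euclidean ball of radius $\sqrt d$, $\Theta$ is a compact convex subset of the unit ball, and $|\theta^\top x|\le1$ on $\Theta\times\mathcal X$. Define
$$\mathcal R^{\rm adv}(n,d,S)=\sup_{(\mathcal X,\Theta)}\ \inf_{\text{forecaster}}\ \sup_{\text{sequence},\ \theta\in\Theta}\mathbb E R_n(\theta),$$
where pairs are admissible and forecasters are order-invariant with $S$ bits. Define $\mathcal R^{\rm ws}\le\mathcal R^{\rm adv}$ in the same way for i.i.d. data with $\mathbb P(y=1\mid x)=\sigma(\theta^\top x)$ and an arbitrary law of $x$ on $\mathcal X$.

## 2 Main contributions

### 2.1 Lower bound on the regret

**Theorem 1.** *Let $r\ge1$ be an integer. There is $c>0$, depending only on $\sigma$ and $r$, such that for all $d\ge1/c$ and $n,S\ge1$,*
$$c\,\min\left\{n,\ \frac{d^2\min(n,d^r)}{S\log d}\right\}$$
*is a lower bound on $\mathcal R^{\rm adv}(n,d,S)$ if $r\le r_{\rm pol}$, and on $\mathcal R^{\rm ws}(n,d,S)$ if $r\le r_{\rm rat}$.*

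For the logistic link, every $r$ is allowed. The analysis of AIOLI uses $BR$ only as a bound on $|\theta^\top x|$. Replacing it by $1$ gives regret $O(d\log(dn))$ on admissible pairs, with $O(d^2\log(dn))$ bits (Appendix C). With the same memory and $n$ polynomial in $d$, an order-invariant forecaster has regret $\Omega(n/\log^2d)$.

**Sketch of proof.** The complete proof is in Appendix A.

*Step 1.* We hide a few relevant coordinates among the $d$ available ones. We then perturb the law of the data so that the best parameter moves while the moments of low degree stay fixed. The degree of the link decides when this is possible.

*Step 2.* A constant fraction of the sample is distributed as pure noise, which says nothing about the hidden coordinates. By order invariance, we may assume that this part arrives first. An infinitesimal perturbation can be placed entirely in this part, which the forecaster must compress before it knows where to look. This holds at every point of the family, so the resulting derivative bound can be integrated.

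### 2.2 Matching upper bounds

**Theorem 2.** *There is $C$, depending only on $\sigma$, such that the following holds for $d,n\ge2$ and $L=\log(dn)$.*

1. *For all $S\ge1$, $\ \mathcal R^{\rm adv}(n,d,S)\le C(d+nd^2/S)L^2$.*
2. *If $r_{\rm pol}<\infty$ and $S\ge Cd^{1+r_{\rm pol}}L$, then $\mathcal R^{\rm adv}(n,d,S)\le CdL$.*
3. *If $r_{\rm rat}<\infty$ and $S\ge Cd^{1+r_{\rm rat}}L$, then $\mathcal R^{\rm ws}(n,d,S)\le CdL^2$.*

The first forecaster subsamples uniformly. The second stores polynomial statistics, as in [11]. The third clears the denominator of the link in the estimating equation, which makes that equation polynomial even though the loss is not. The proofs are in Appendix C.

**Corollary 3.** *Fix $a>1$, let $n=\lceil d^a\rceil$, and let $d\to\infty$. Up to factors polylogarithmic in $d$:*

- *the least $S$ with $\mathcal R^{\rm adv}\le d\log^3d$ is $d\min(n,d^{r_{\rm pol}})$;*
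- *the least $S$ with $\mathcal R^{\rm ws}\le d\log^3d$ is $d\min(n,d^{r_{\rm rat}})$;*
- *for the logistic link and $d^2\le S\le nd$, both minimax regrets equal $nd^2/S$.*

*Proof.* Apply Theorem 1 with $r$ the smaller of $\lceil a\rceil$ and the relevant degree, and compare with Theorem 2. ∎

### 2.3 An exponential separation with bounded norms

In Theorem 1, the product $BR$ is of order $\sqrt d$. Order invariance remains costly when $BR$ is constant.

**Theorem 4.** *Consider the logistic loss. Let $m,n\ge2$ be integers, $B=1$, $R=\sqrt m$ and $d\ge m(3+\log n/\log m)$. For every order-invariant forecaster with $S\ge1$ bits, there are a sequence with $\|x_t\|\le R$ and a parameter with $\|\theta\|\le B$ such that*
$$\mathbb ER_n(\theta)\ge c\,\frac{n^{1-24/\log m}}{S\log n},$$
*where $c>0$ is universal.*

Take $m$ a large constant and $d=\Theta(\log n)$. Then AIOLI has regret $O(\log^2n)$ with $O(\log^3n)$ bits, while an order-invariant forecaster needs $\Omega(n^{0.99})$ bits for the same regret.

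## 3 Key ideas of the analysis

### 3.1 Moving the noise to the front

We hide one relevant coordinate in each of $k$ blocks, as in Sherstov's pattern matrices [17]. Let $k\ge r\ge1$, $m\ge2$ and $(k+1)m\le d$. Let $U$ be the law of
$$x=\frac1{\sqrt{2k}}\big(\xi^1,\dots,\xi^k,\sqrt{km}\,e_J\big),$$
padded with zeros, where $\xi^i\in\{\pm1\}^m$ and $J\in[m]$ are independent and uniform. For $v\in[m]^k$ and $a\in[-\frac12,\frac12]^m$, let
$$\theta_{v,a}=\sqrt{2k}\,\Big(\frac{e_{v_1}}{2k},\dots,\frac{e_{v_k}}{2k},\frac a{\sqrt{km}}\Big).$$
Write $\xi_v=(\xi^1_{v_1},\dots,\xi^k_{v_k})$, and $z(u)=\frac1{2k}\sum_iu_i$ for $u\in\{\pm1\}^k$. Then
$$\|x\|=\sqrt m,\qquad\|\theta_{v,a}\|\le1,\qquad\theta_{v,a}^\top x=z(\xi_v)+a_J\in[-1,1].$$
Hence the support of $U$ and the convex hull of the $\theta_{v,a}$ form an admissible pair.

Let $\mathcal H_r$ be the span of the characters $u_T=\prod_{i\in T}u_i$ with $|T|\ge r$. For $D=(D_0,D_1)\in\mathcal H_r^2$, let $\|D\|=\sum_{y,T}|\hat D_y(T)|$, where $\hat D_y(T)$ is the coefficient of $u_T$ in $D_y$.

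Take such a pair with $\|D\|\le\alpha/2$, a function $p_1:\{\pm1\}^k\to[\alpha,1-\alpha]$, and $p_0=1-p_1$. For $b\in[-1,1]^m$, define
$$P_{v,b}(x,y)=U(x)\big[p_y(\xi_v)+b_JD_y(\xi_v)\big].\tag{1}$$
This is a probability distribution, because elements of $\mathcal H_r$ have mean zero. Finally, put
$$\Lambda=2nm^{-r}+k\log m,\qquad\zeta=\min\big(1,\ m/\sqrt{S\Lambda}\big).$$

**Lemma 5.** *Run an order-invariant forecaster with $S$ bits on i.i.d. examples from $P_{v,b}$, and fix $t\le n$. There are numbers $\kappa_{v,j}$ such that*
$$\Big|\frac{\partial}{\partial b_j}\mathbb E_{v,b}\,\varphi(\hat f_t(x))\Big|\le\kappa_{v,j}$$
*for all $b$, all $x$ and all measurable $\varphi:\mathbb R\to[-1,1]$. Their average over $(v,j)$ satisfies $\bar\kappa\le3\|D\|/(\alpha\zeta)$.*

When $n\le m^r$, the lemma says that perturbations much smaller than $m/\sqrt{S\log m}$ are invisible. Within this range, more examples do not help.

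### 3.2 Perturbations without moments of low degree

Let $q=\sigma\circ z$ on $\{\pm1\}^k$. A function on this cube is *symmetric* if it is invariant under permutations of the coordinates.

**Lemma 6.**

1. *If $r\le r_{\rm pol}$, there are $k$ and $T\subseteq[k]$ with $|T|\ge r$ and $\hat q(T)\ne0$.*
2. *If $r\le r_{\rm rat}$, there are $k$ and $\Gamma\ge1$ such that every symmetric function $g$ can be written as $g=(1-q)D_1-qD_0$, with $D\in\mathcal H_r^2$ and $\|D\|\le\Gamma\|g\|_\infty$.*
3. *For the logistic link and odd $k=r$, we have $|\hat q([r])|\ge e^{-4(r+1)}$.*

The first part lets us move the best parameter. The second lets us do so while keeping the model well specified, by changing the law of the input at the same time. Both lemmas are proved in Appendix B.

## 4 Extensions

### 4.1 Approximate order invariance

Suppose only that permuting the past changes $\mathbb E\varphi(\hat f_t(x))$ by at most $\eta$, for every bounded 1-Lipschitz $\varphi$. Theorem 1 remains true, with a smaller $c$, whenever $\eta\le c\sqrt{d/n}$. We check this after the proof of Lemma 5. Thus the lower bound also covers approximate implementations of order-invariant rules, provided their error is a small fraction of the statistical error.

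### 4.2 Batch setting

The proof bounds each round separately and uses order invariance only at that round. Consequently, for well-specified logistic regression and $n\le d^r$, a one-pass estimator with $S$ bits and an order-invariant final output has worst-case excess risk
$$\Omega_r\Big(\min\Big\{1,\frac{d^2}{S\log d}\Big\}\Big).$$
By comparison, the online-to-batch conversion of AIOLI has excess risk $O(d\log(dn)/n)$ on the same distributions.

## 5 Conclusion and future work

The dependence of AIOLI on the order of the data is necessary for its small memory. Without it, the memory required is determined by the algebraic degree of the link.

Two questions remain. For links of finite degree $r$ and $n\gg d^r$, we identify the memory needed for polylogarithmic regret, but not the full trade-off below that threshold. We also do not know the best exponent in Theorem 4 as a function of $BR$.

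## A Proof of the main theorems

Write $\Delta(f,z)=\psi(f)-\psi(z)-\sigma(z)(f-z)$. This function is convex in $f$ and minimal at $f=z$. For $f,z\in[-1,1]$,
$$\tfrac\alpha2(f-z)^2\le\Delta(f,z)\le\tfrac1{2\alpha}(f-z)^2.$$
Below, all functions on $\{\pm1\}^k$ are evaluated at $\xi_v$. In both cases we average over a hypercube of parameters, as in Assouad's method.

### A.1 Well-specified data

Take $k$ and $\Gamma$ from Lemma 6(2). Let
$$\epsilon=\frac{\alpha^2\zeta}{6\Gamma},\qquad p_1=\sigma(z+\epsilon).$$
The function $q-p_1$ is symmetric and bounded by $\epsilon/\alpha$ in absolute value. So there is $D\in\mathcal H_r^2$ with
$$(1-q)D_1-qD_0=q-p_1,\qquad\|D\|\le\alpha\zeta/6.$$
Lemma 5 then gives $\bar\kappa\le1/2$.

The equation for $D$ is equivalent to $(p_1+D_1)(1-q)=(p_0+D_0)q$. Hence, under (1), $\mathbb P(y=1\mid x)$ equals $\sigma(z)$ if $b_J=1$, and $\sigma(z+\epsilon)$ if $b_J=0$. For $b\in\{0,1\}^m$, the law $P_{v,b}$ is therefore well specified, with parameter $\theta=\theta_{v,\epsilon(\mathbf 1-b)}$. Its input marginal is at least $U/2$.

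The expected regret at round $t$ is $\mathbb E\Delta(\hat f_t(x_t),\theta^\top x_t)$. For given $(v,x)$, let $\varphi(f)$ be the projection of $(f-z)/\epsilon$ onto $[0,1]$. Let $E=\varphi(\hat f_t(x))$ if $b_J=1$, and $E=1-\varphi(\hat f_t(x))$ otherwise. Projecting the prediction onto $[z,z+\epsilon]$ cannot increase $\Delta$, so
$$\Delta(\hat f_t(x),\theta^\top x)\ge\tfrac\alpha2\epsilon^2E^2.$$

Now draw $v$ and $b$ uniformly and $x\sim U$, independently. Pair the two values of $b_J$ and integrate the bound of Lemma 5 between them. This gives $\mathbb EE\ge(1-\bar\kappa)/2\ge1/4$. By Jensen's inequality, the average regret at every round is at least
$$\frac12\cdot\frac{\alpha\epsilon^2}2\cdot\frac1{16}=\frac{\alpha^5}{2304\,\Gamma^2}\,\zeta^2.\tag{2}$$

### A.2 Arbitrary sequences

Here the data will be misspecified. An improper forecaster could then beat every parameter, so we must also bound its gain.

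Take $k$ and $T$ from Lemma 6(1), and let $\gamma=|\hat q(T)|$. Choose $\chi=\pm u_T$ so that $\rho=\chi\cdot(1-q)$ has mean $\gamma$. Note that $|\rho|\le1$. In (1), take $b\in\{\pm1\}^m$ and
$$p_1=q,\qquad D_0=0,\qquad D_1=\epsilon\chi,\qquad\epsilon=\frac{\alpha^3\gamma^2\zeta}{24}.$$
Lemma 5 gives $\bar\kappa\le\alpha^2\gamma^2/8$.

The input has density $\nu=1+b_J\epsilon\chi\ge1/2$ with respect to $U$. For a prediction $f$ at $x$, direct computation gives
$$\sum_y\frac{P_{v,b}(x,y)}{U(x)}\big(\ell(f,y)-\ell(z,y)\big)=\nu\,\Delta(f,z)-b_J\epsilon\rho\,(f-z).\tag{3}$$

*The comparator.* For $\theta_{v,a}$ with $a=\alpha\gamma\epsilon\,b$, the mean of (3) under $U$ is at most
$$\frac{(\alpha\gamma\epsilon)^2}{2\alpha}-\alpha\gamma^2\epsilon^2=-\frac{\alpha\gamma^2\epsilon^2}2.$$

*The forecaster.* Let $\delta=2\epsilon/\alpha\le1/2$. The derivative of (3) in $f$ is $\nu(\sigma(f)-\sigma(z))-b_J\epsilon\rho$. It is nonnegative for $f\ge z+\delta$ and nonpositive for $f\le z-\delta$. So projecting $f$ onto $[z-\delta,z+\delta]$ cannot increase (3).

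Let $\varphi(f)$ be the projection of $(f-z)/\delta$ onto $[-1,1]$. Since $\Delta\ge0$, expression (3) is at least $-b_J\epsilon\rho\delta\,\varphi(f)$. Take $f=\hat f_t(x)$ and average over the two values of $b_J$. By Lemma 5, the expectation is at least $-\epsilon\delta\kappa_{v,J}$. Averaging over $v$, the other coordinates of $b$, and $x\sim U$ gives at least
$$-\epsilon\delta\bar\kappa\ge-\alpha\gamma^2\epsilon^2/4.$$

The average regret at every round is therefore at least
$$\frac{\alpha\gamma^2\epsilon^2}4=\frac{\alpha^7\gamma^6}{2304}\,\zeta^2.\tag{4}$$

### A.3 Conclusion of the proofs

Sum (2) or (4) over $t\le n$. Some pair $(v,b)$ attains at least the average. In the second case, so does some deterministic sequence in the support of $P_{v,b}^{\otimes n}$.

For Theorem 1, take $m=\lfloor d/(k+1)\rfloor$. The numbers $k$, $\Gamma$ and $\gamma$ depend only on $\sigma$ and $r$. Moreover $n\zeta^2=\min\{n,nm^2/(S\Lambda)\}$ and $\Lambda=O(\max(1,n/d^r)\log d)$. This proves the theorem.

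For Theorem 4, take $\alpha=1/6$, and let $k=r$ be the least odd integer with $m^r\ge n$. Then $r\le2+\log n/\log m$, so $(k+1)m\le d$. Also $\Lambda\le2+\log n+2\log m$, so $\zeta^2\ge c/(S\log n)$ for a universal $c$. Finally, Lemma 6(3) gives $\gamma^6\ge e^{-72}n^{-24/\log m}$. Substituting in (4) proves the theorem. ∎

## B Lemmas

**Proof of Lemma 5.** Let $Q(x,y)=U(x)/2$. Since $P_{v,b}\ge\alpha Q$, we can write $P_{v,b}=\alpha Q+(1-\alpha)P'$ for a probability distribution $P'$. Put
$$\phi(x,y)=\frac2\alpha\mathbf 1\{J=j\}D_y(\xi_v).$$
Then $|\phi|\le1$, $\mathbb E_Q\phi=0$, and
$$P_{v,b+\tau e_j}=\alpha(1+\tau\phi)Q+(1-\alpha)P'.$$

*Reordering.* Generate each of the $t-1$ past examples from this mixture, and call it *marked* if it comes from the first component. Let $K$ be the number of marked examples, and $\Sigma$ the sum of $\phi$ over them. Differentiating the likelihood at $\tau=0$ gives
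$$\frac\partial{\partial b_j}\mathbb E_{v,b}\varphi(\hat f_t(x))=\mathbb E\big[\varphi(\hat f_t(x))\,\Sigma\big].\tag{5}$$
On the right, the marked examples have law $Q$.

Given the marks and the examples, $\Sigma$ is fixed. By order invariance, moving the marked examples to the front leaves (5) unchanged. Let $W$ be the state after these $K$ examples. The prediction is now a function of $(W,K,\omega)$ and of the unmarked examples, which are independent of the marked ones given $K$. So (5) is bounded in absolute value by
$$\kappa_{v,j}:=\mathbb E\big|\mathbb E[\Sigma\mid W,K,\omega]\big|.$$
This does not depend on $b$, $x$ or $\varphi$. Moreover, the joint law of the marked examples and $(W,K,\omega)$ does not depend on $(v,j)$.

*Compression.* We now bound how much of the score $\Sigma$ survives in $S$ bits, in the spirit of [3]. Condition on $(K,\omega)$ and index the marked examples by $s\le K$. We have
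$$\Sigma=\frac2\alpha\sum_{y,T}\hat D_y(T)M^{y,T}_{v,j},\qquad M^{y,T}_{v,j}=\sum_{s\le K}\mathbf 1\{y_s=y,\ J_s=j\}\prod_{i\in T}\xi^i_{s,v_i}.$$
Fix $y$, a set $T$ with $|T|\ge r$, and $i_0\in T$. Let $\mathcal G$ consist of all the marked data except block $i_0$. Put $\mu_{s,l}=\mathbb E[\xi^{i_0}_{s,l}\mid W,\mathcal G]$.

Given any value of $\mathcal G$, the signs $\xi^{i_0}_{s,l}$ are independent and uniform. Under this conditional law, Pinsker's inequality and superadditivity of mutual information give
$$\mathbb E\sum_{s,l}\mu_{s,l}^2\le2\sum_{s,l}I(\xi^{i_0}_{s,l};W)\le2H(W)\le2S.\tag{6}$$

Consider the $\mathcal G$-measurable vectors
$$h_s=e_{J_s}\otimes\bigotimes_{i\in T\setminus\{i_0\}}\frac{\xi^i_s}{\sqrt m}\in\mathbb R^{m^{|T|}},$$
and let $\lambda$ be the largest eigenvalue of $\sum_sh_sh_s^\top$. The average over $(v,j)$ of $\mathbb E[M^{y,T}_{v,j}\mid W,\mathcal G]^2$ equals
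$$\frac1{m^2}\sum_{l=1}^m\Big\|\sum_s\mathbf 1\{y_s=y\}\mu_{s,l}h_s\Big\|^2\le\frac\lambda{m^2}\sum_{s,l}\mu_{s,l}^2.\tag{7}$$

The matrix Chernoff inequality [18, Theorem 5.1.1] states that independent positive semidefinite $N\times N$ matrices $X_s$ of norm at most $1$ satisfy
$$\mathbb E\Big\|\sum_sX_s\Big\|\le(e-1)\Big\|\sum_s\mathbb EX_s\Big\|+\log N.$$
The $h_s$ are independent unit vectors with $\mathbb Eh_sh_s^\top=m^{-|T|}I$. Hence $\mathbb E\lambda\le\Lambda$.

Since (6) holds for each value of $\mathcal G$, the expectation of (7) is at most $2S\Lambda/m^2$. By the Jensen and Cauchy–Schwarz inequalities, the average of $\mathbb E|\mathbb E[M^{y,T}_{v,j}\mid W]|$ is at most $\sqrt{2S\Lambda}/m$. Summing over $(y,T)$ gives
$$\bar\kappa\le\frac{2\|D\|}{\alpha}\cdot\frac{\sqrt{2S\Lambda}}m\le\frac{3\|D\|}{\alpha\zeta}.\qquad∎$$

**Proof of the claim in Section 4.1.** Under approximate invariance, reordering changes (5) by at most
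$$\eta\,\mathrm{Lip}(\varphi)\,\mathbb E|\Sigma|\le\eta\,\mathrm{Lip}(\varphi)\,\frac{2\|D\|}\alpha\sqrt{n/m}.$$
Both functions $\varphi$ in Appendix A satisfy $\mathrm{Lip}(\varphi)\|D\|=O(1)$. So each $\kappa_{v,j}$ increases by $O(\eta\sqrt{n/m})$. If we halve $\epsilon$ and take $c$ small enough, the bounds on $\bar\kappa$ used there still hold. ∎

**Proof of Lemma 6.** A symmetric function of Fourier degree less than $r$ is a polynomial in $z$ of degree less than $r$ [14]. The range of $z$ is the grid $\{-\frac12+\frac ik:0\le i\le k\}$. Let $V_k$ be the space of pairs $(F,G)$ of polynomials of degree less than $r$ such that $\sigma G=F$ on this grid.

Along $k=2^l$, the grids increase and their union is dense in $[-\frac12,\frac12]$. The finite-dimensional spaces $V_k$ therefore decrease and are eventually constant. Fix $k\ge r$ beyond that point. By continuity and analyticity, every $(F,G)\in V_k$ satisfies $\sigma G=F$ on $[-1,1]$.

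(1) If $q$ had Fourier degree less than $r$, some pair $(F,1)$ would lie in $V_k$. This would give $r_{\rm pol}<r$.

(2) Consider the linear map $D\mapsto(1-q)D_1-qD_0$, from pairs of symmetric functions in $\mathcal H_r$ to symmetric functions. Suppose it is not onto. Then some symmetric $w\ne0$ is orthogonal to its range.

The symmetric functions $w(1-q)$ and $wq$ are then orthogonal to the symmetric elements of $\mathcal H_r$. By averaging over permutations, they are orthogonal to all of $\mathcal H_r$. So $w$ and $wq$ have Fourier degree less than $r$. Writing $w=G(z)$ and $wq=F(z)$, we get $(F,G)\in V_k$ with $G\ne0$, and thus $r_{\rm rat}<r$.

The map is therefore onto, and any linear right inverse provides $\Gamma$.

(3) We use the classical identity
$$\sigma(z)-\tfrac12=\tfrac12\tanh\tfrac z2=\int_0^\infty\frac{\sin(sz)}{\sinh(\pi s)}\,ds.$$
For uniform $u$, we have $\mathbb E[u_{[r]}e^{isz(u)}]=(i\sin\frac s{2r})^r$. Since $r$ is odd,
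$$|\hat q([r])|=\Big|\int_0^\infty\frac{\sin^r(s/2r)}{\sinh(\pi s)}\,ds\Big|.$$
Split the integral at the multiples of $2\pi r$. The pieces alternate in sign. Each is at most half the previous one in absolute value, because $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$. So the integral is at least half of its first piece. Restricting that piece to $[r,r+1]$ gives
$$|\hat q([r])|\ge\sin^r(1/2)\,e^{-\pi(r+1)}\ge e^{-4(r+1)}.\qquad∎$$

## C The matching forecasters

In this appendix, constants depend only on $\sigma$. On $[-1,1]$, the loss is 1-Lipschitz and $\alpha$-exp-concave.

Exponential weights predicts with the mean of the density on $\Theta$ proportional to $\exp(-\alpha\sum_{s<t}\ell(\theta^\top x_s,y_s))$. It is order-invariant. On any sequence of at most $n$ examples, its regret is at most $\frac d\alpha(1+\log(n+1))$ [10, Theorem 7].

**Proof of Theorem 2(1).** Round the inputs to a $1/n$-net of $\mathcal X$ contained in $\mathcal X$. This changes the comparator's total loss by at most $1$, and a rounded example takes $O(dL)$ bits. If $S=O(dL)$, predicting $0$ has regret at most $n$, which is enough. Otherwise we can store $N=\Theta(S/(dL))$ examples, with $N\ge1$.

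Keep each example independently with probability $\pi=\min(1,N/(2n))$, and predict by exponential weights on the kept examples. The decision to keep example $t$ is independent of prediction $t$. As in label-efficient prediction [4], the expected regret is thus $1/\pi$ times the expected regret on the kept examples. It is therefore $O(dL/\pi)$.

To respect the memory bound, predict $0$ forever once more than $N$ examples have been kept. This preserves order invariance. By Chernoff's bound, it adds at most $ne^{-N/6}\le6n/N$ to the expected regret. The total is $O(dL+ndL/N)$. ∎

**Proof of Theorem 2(2).** Let $r=r_{\rm pol}$. Each loss is a polynomial in $\theta$ with at most $(d+1)^{r+1}$ coefficients, each of size polynomial in $d$. Round them to multiples of $n^{-2}(d+1)^{-r-1}$, and store their sums exactly. This state is order-invariant and takes $O(d^{r+1}L)$ bits.

It gives the cumulative loss within $1/n$, uniformly on $\Theta$. Each prediction of exponential weights then changes by $O(1/n)$, and the regret by $O(1)$. ∎

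**Proof of Theorem 2(3).** Let $r=r_{\rm rat}$, and write $\sigma=F/G$ in lowest terms. The polynomial $G$ has no zero on $[-1,1]$, so we may assume $G\ge1$ there. The map
$$\Psi_t(\theta)=\sum_{s\le t}\big(F(\theta^\top x_s)-y_sG(\theta^\top x_s)\big)x_s$$
is polynomial, with $O(d^{r+1})$ coefficients. Rounding each summand as above, we store $\tilde\Psi_t$ with $\|\tilde\Psi_t-\Psi_t\|\le1$ on $\Theta$, in $O(d^{r+1}L)$ bits.

By Brouwer's theorem, the map $\theta\mapsto\mathrm{Proj}_\Theta(\theta-\tilde\Psi_t(\theta))$ has a fixed point $\theta_t$. Choose one for each value of the state, and predict $\theta_t^\top x_{t+1}$.

Let $\theta^*$ be the true parameter, and put
$$g_\theta(x,y)=G(\theta^\top x)\big(\sigma(\theta^\top x)-y\big)(\theta-\theta^*)^\top x.$$
The fixed point satisfies $\tilde\Psi_t(\theta_t)^\top(\theta_t-\theta^*)\le0$. Hence $\sum_{s\le t}g_{\theta_t}(x_s,y_s)\le2$.

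Since the model is well specified,
$$\mu(\theta):=\mathbb Eg_\theta\ge\alpha\,\mathbb E\big[((\theta-\theta^*)^\top x)^2\big].$$
It follows that $\mathbb Eg_\theta^2=O(\mu(\theta))$, and that the excess risk of $\theta$ is $O(\mu(\theta))$. Also $|g_\theta|=O(1)$.

Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\beta g_\theta}\le e^{-\beta\mu(\theta)/2}$ for a small constant $\beta>0$. Thus
$$Z(\theta)=\frac t2\mu(\theta)-\sum_{s\le t}g_\theta(x_s,y_s)$$
satisfies $\mathbb Ee^{\beta Z(\theta)}\le1$ for each $\theta$.

The function $Z$ is $O(n\sqrt d)$-Lipschitz, and $\Theta$ has a $1/(n\sqrt d)$-net of size $e^{O(dL)}$. Therefore $\mathbb E\sup_\Theta Z=O(dL)$, and $\mathbb E\mu(\theta_t)=O(dL/t)$. Summing over $t$ gives regret $O(dL^2)$. ∎

**Memory of AIOLI.** Take $B=1$ and regularization parameter $1$. The increments of the matrix and vector stored by AIOLI have norms at most $R^2$ and $R$ [12]. Round their entries to multiples of a precision $\delta$, and minimize the rounded objective.

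The exact objective, built from the points actually played, is 2-strongly convex, and its minimizer has norm at most $2nR$. For small $\delta$, the point played is therefore within $\mathrm{poly}(n,d,R)\,\delta$ of that minimizer. By [12, Theorem 7], an error $\epsilon$ in every minimizer adds at most $3nR(nR^2/8+1)\epsilon$ to the regret. An inverse-polynomial $\delta$ thus suffices, and for $R\ge1$ the state takes $O(d^2\log(dnR))$ bits.
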